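\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\TV}{\mathrm{TV}}

\title{\textbf{Computational Limits of Meta Learning for Sparse Precision Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether auxiliary tasks can replace the incoherence and eigenvalue conditions on which efficient estimators of sparse precision matrices rely. The tasks are $N$-dimensional Gaussians with random precision matrices, all supported on one graph of degree $d$. Exhaustive search finds the strong edges of this graph from a single task with $O(d\log N)$ samples. We prove that every polynomial-time algorithm fails to do so with $d^{1+c}$ samples per task, \emph{however many tasks it uses}. Here $c>0$ depends on the exponent of the running time, and $\log N=\Theta(\log^2 d)$. The total number of samples needed for efficient learning is thus superpolynomial in $N$, whereas $O(N)$ samples suffice when the tasks are identical. The proof assumes the hardness of the XOR--majority function of Blum, Furst, Kearns and Lipton. Under a key-dependent version of this assumption, the same bound holds for exact recovery of a support union in which every edge is detectable. Assuming only that sparse parity with noise is hard, it holds for predicting one variable in a novel task, even for improper learners. The main tool is a sparse linear representation of a pseudorandom function whose support stays fixed over any number of tasks.
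\end{abstract}

\section{Introduction}
The support of the precision matrix of a Gaussian vector is its conditional independence graph. Recovering this graph when the dimension $N$ exceeds the sample size $n$ is a basic problem of high-dimensional statistics. When data are scarce, it is natural to borrow samples from related tasks that have the same graph but different edge weights \cite{guo,wang}. Zhang, Zheng and Honorio \cite{zzh} formalized this as meta learning. They pool $K$ tasks, solve one convex program, and recover the support union from $n=O((\log N)/K)$ samples per task, provided $K$ is large enough. The union then restricts the search in a novel task. Their analysis, like that of \cite{ravikumar}, requires mutual incoherence. It also requires every task to be a small perturbation of one common matrix.

For statistical purposes, no condition on incoherence or eigenvalues is needed. Misra, Vuffray and Lokhov \cite{misra} showed that $O(d\log N)$ samples of one task determine a graph of degree $d$ whose partial correlations are bounded away from zero. Their algorithm takes time $N^{\Theta(d)}$. Polynomial-time methods without condition number bounds are known for special classes, such as attractive and walk-summable models \cite{kkmm}.

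Several works give evidence that the general single-task problem is hard. Kelner, Koehler, Meka and Rohatgi \cite{latents} showed that efficient algorithms need $d^{2-\epsilon}\log N$ samples, under a low-degree conjecture for negatively spiked sparse PCA. They and, independently, Buhai, Ding and Tiegel \cite{buhai} obtained a similar gap for improper sparse regression. Other lower bounds concern regression estimators that must be sparse \cite{zwj,gvv} or the preconditioned Lasso \cite{precond}. Regression on an arbitrary design is tractable when the support is random \cite{cms}.

Every single-task lower bound has a ceiling: with $O(N)$ samples one can invert the sample covariance. Auxiliary tasks supply far more than $N$ samples in total. One may therefore hope that, once each task has a statistically sufficient sample, polynomially many tasks make the problem easy without further conditions.

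We show that this hope is false, under cryptographic assumptions. In our instances each task has $d^{1+c}$ samples, far more than exhaustive search needs. Yet the data of polynomially many tasks are computationally indistinguishable from data that carry no information about the hidden edges. To our knowledge this is the first lower bound for the problem that holds for any number of tasks sharing one sparse graph.

The difficulty in the proof is that the graph must be common to all tasks. Repeating a hard single-task instance with fresh hidden supports makes the union dense. Repeating the spiked instance of \cite{latents} on the same support lets pairwise correlations accumulate. We need a fixed set of $d$ columns whose span contains, in every task, a new pseudorandom vector with many more than $d$ entries. We build it from a low-degree polynomial that computes a pseudorandom function on most inputs. Each error of the polynomial is recognizable from a small part of the key. The errors can therefore be repaired by columns whose \emph{indices} do not change from task to task.

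Several ingredients are borrowed. Interpolating a symmetric function on the middle layers of the cube is a classical device; see Alman and Williams \cite{alman}. Jain, Lin and Sahai \cite{jls} repair the rare errors of a low-degree computation by a sparse vector. Indexing columns by the possible values of a block of the secret appears in \cite{gvv}. Deriving hardness of improper learning from pseudorandomness goes back at least to \cite{kv}; see also \cite{dv}. Turning noisy bits into Gaussian observations follows \cite{mawu,bbh}. The new step is the repair on a fixed support.

This paper has three contributions. First, we show that the strong edges of a common graph cannot be found efficiently from any number of tasks with $d^{1+c}$ samples each (Theorem~\ref{thm:strong}). Second, we show the same for exact support union recovery, under a stronger assumption (Theorem~\ref{thm:exact}). Third, we show that no other way of using the auxiliary tasks solves the novel task, assuming hardness of sparse parity with noise (Theorem~\ref{thm:novel}). All three problems are statistically easy (Theorem~\ref{thm:upper}). The lower bounds are conditional, and our exponent $1+c$ \emph{per task} is smaller than the single-task exponent $2$ of \cite{latents}. The gain is in the total sample size, which passes from a polynomial in $d$ to a superpolynomial in $N$.

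\section{Preliminaries}
Table~\ref{tab} lists our notation. Logarithms are natural unless a base is shown.

\begin{table}[ht]
\caption{Notation}\label{tab}
\centering
\begin{tabularx}{\textwidth}{lX}
\toprule
Notation & Description\\
\midrule
$N,\ d,\ n$ & Dimension, maximum degree, and number of samples per task\\
$[k]$ & The set $\{1,\dots,k\}$\\
$\rho_{ij}(\Omega)$ & The partial correlation $-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$\\
$s_B$ & The restriction of a tuple $s$ to the positions in $B$\\
$a_s$ & The tuple of bits $(a_{s_j})_j$, for a bit string $a$ and a tuple $s$ of indices\\
$\|\cdot\|,\ \|\cdot\|_F$ & Euclidean or operator norm, and Frobenius norm\\
$\TV$ & Total variation distance\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Gaussian Tasks with Random Precision Matrices}
\begin{definition}
A task distribution $P$ is a probability distribution on positive definite $N\times N$ matrices. Its support union is
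\[
S(P)=\{\{i,j\}: i\ne j,\ P(\Omega_{ij}\ne0)>0\}.
\]
We write $P\in\mathcal P(N,d)$ if the graph $S(P)$ has maximum degree at most $d$. A task consists of $n$ independent samples from $\cN(0,\Omega^{-1})$, for a fresh $\Omega\sim P$.
\end{definition}

A learner knows $N,d,n$ and may request as many independent tasks as its running time allows. As is usual for reductions to Gaussian problems, algorithms work with exact real numbers and can draw Gaussian variables. Our hardness assumptions are meant in the same model.

\subsection{Problem Setting}
A learner solves one of the following problems if it succeeds with probability at least $2/3$ for every admissible $P\in\mathcal P(N,d)$.

\emph{Strong edge recovery.} Output a set $\hat S\subseteq S(P)$ that contains every pair with $P(|\rho_{ij}|\ge1/3)=1$. The learner may miss any edge that is weak in some tasks.

\emph{Exact recovery.} Every edge of $S(P)$ is promised to satisfy $P(|\rho_{ij}|\ge1/3)\ge d^{-2}$. Output $S(P)$.

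\emph{Novel task prediction.} The learner is also given an index $j$ and a novel task, with precision matrix $\Omega\sim P$. Output $\hat\theta\in\R^{N-1}$, not necessarily sparse, such that
\[
\E_{X\sim\cN(0,\Omega^{-1})}\big(X_j-\langle\hat\theta,X_{-j}\rangle\big)^2\le\big(1+(\log N)^{-2}\big)/\Omega_{jj}.
\]
The smallest possible value of the left side is $1/\Omega_{jj}$.

\section{Our Reduction Method}\label{sec:method}
Fix an integer $m\ge2$ and let $t\to\infty$. All statements in this section hold for large $t$, and implicit constants may depend on $m$. Put $r=mt$ and $L=2^r$. A \emph{key} is a tuple $s\in[L]^{2r}$ of distinct indices. Let $f:\{0,1\}^{2r}\to[-1,1]$ depend only on the two sums $x_1+\dots+x_r$ and $x_{r+1}+\dots+x_{2r}$. We represent the function $a\mapsto f(a_s)$ on $\{0,1\}^L$ by a sparse Gaussian model.

\subsection{A Sparse Identity with a Fixed Support}
Split $[2r]$ into $2m$ consecutive \emph{groups} of size $t$. A group $H$ \emph{flags} $x\in\{0,1\}^{2r}$ if $|\sum_{j\in H}x_j-t/2|>t/(4m)$. This depends only on $x_H$.

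\begin{lemma}\label{lem:poly}
There is a polynomial $p(x)=\sum_{|B|\le t}p_B\prod_{j\in B}x_j$ that equals $f(x)$ whenever no group flags $x$. All values $p(x)$ on $\{0,1\}^{2r}$ and all coefficients $p_B$ are at most $2^{r^2-1}$ in absolute value. Each group flags a uniform $x$ with probability at most $2e^{-t/(8m^2)}$.
\end{lemma}

Let $D$ be the number of sets $B\subseteq[2r]$ with $|B|\le t$, so that $(2m)^t\le D\le(2em)^t$. We define a set $\cE$ of \emph{slots}. Each slot $e$ has a scope $B_e\subseteq[2r]$.
\begin{itemize}
\item For each $B$ with $|B|\le t$ there is one \emph{monomial slot}, with scope $B$.
\item For each group $H$ there are $D+2$ \emph{repair slots}, with scope $H$.
\end{itemize}
A \emph{column} is a pair $(e,u)$ with $u\in[L]^{B_e}$. We number the columns $1,\dots,Q$. A key selects one column in each slot:
\[
J(s)=\{(e,s_{B_e}):e\in\cE\}.
\]
Set
\begin{equation}\label{eq:par}
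d=|\cE|+3,\qquad c=\frac1{9m^2\log(2em)},\qquad n=\lceil d^{1+c}\rceil,\qquad N=n(2Q+1)+2 .
\end{equation}
We have $D\le d\le7mD$ and $L^t\le Q\le dL^t$. Hence
\begin{equation}\label{eq:size}
\log d=\Theta(r),\qquad \log_2N=r^2/m+O(r).
\end{equation}

Let $1\le b\le6r^2$. Take inputs $a^{i,l}\in\{0,1\}^L$ for $i\in[n]$ and $0\le l<b$, and \emph{mark} at most two slots. These data define a matrix $M\in\R^{n\times Q}$ that does not depend on the key.
\begin{itemize}
\item For the monomial slot $e$ with scope $B$, put $M_{i,(e,u)}=\sum_l2^lp_B\prod_{j\in B}a^{i,l}_{u_j}$.
\item For a group $H$ and $u\in[L]^H$, list in increasing order the rows $i$ for which $H$ flags $a^{i,l}_u$ for some $l$. If $e$ is the $\nu$th unmarked repair slot of $H$, column $(e,u)$ is the unit vector of the $\nu$th listed row. It is zero if the list is shorter.
\item The columns of a marked repair slot are zero.
\end{itemize}

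\begin{lemma}\label{lem:identity}
For every key $s$ and all inputs there is a vector $v\in\R^Q$, supported on $J(s)$, with the following properties. It equals $1$ on the selected columns of all monomial slots and all marked slots. The entries of $M$ and $v$ are at most $2^{7r^2}$ in absolute value. If the inputs are independent and uniform, then with probability at least $1-2m2^{-D}$,
\begin{equation}\label{eq:identity}
Mv=\mu,\qquad\text{where}\quad \mu_i=\sum_{l=0}^{b-1}2^lf(a^{i,l}_s).
\end{equation}
\end{lemma}

New inputs give a new matrix, a new coefficient vector and a new target $\mu$ with $n\ge d^{1+c}$ entries. The set $J(s)$ has fewer than $d$ elements and never changes.

\subsection{A Gaussian Network for the Identity}
Given $M$ and $v$, a set $\Lambda$ of columns, numbers $\gamma,\eta,\sigma>0$ and $\beta\in\{0,1\}$, define $N$ variables as follows. Here $i\in[n]$, $q\in[Q]$, $T_{0,q}=0$, and each occurrence of $\zeta$ is a new independent standard normal variable.
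\begin{equation}\label{eq:net}
\begin{aligned}
G_{i,0}&=\gamma\zeta,& G_{i,q}&=G_{i,q-1}+\eta\zeta,& T_{i,q}&=T_{i-1,q}+M_{iq}G_{i,q}+\eta_{iq}\zeta,\\
W&=\zeta,& Y&=\textstyle\sum_qv_qT_{n,q}+\beta W+\sigma\zeta .
\end{aligned}
\end{equation}
We take $\eta_{iq}=1$ if $i=n$ and $q\in\Lambda$, and $\eta_{iq}=\eta$ otherwise. Write $g=(G_{i,0})_{i\in[n]}$, and let $Z_q$ be the variable $\zeta$ in the equation for $T_{n,q}$. Let $\Gamma$ be the graph that joins two $G$- or $T$-variables when they occur together in the equation for a $G$- or $T$-variable.

\begin{lemma}\label{lem:net}
Let $M$ and $v$ be as in Lemma~\ref{lem:identity}.

(i) The precision matrix of \eqref{eq:net} is supported on the union of $\Gamma$ and the clique on $\{Y,W\}\cup\{T_{n,q}:q\in J(s)\}$. This graph has degree at most $d$. If $\beta=0$, then $W$ is isolated.

(ii) Let $\eta=2^{-20r^2}$ and $\sigma\ge1$. Replacing $Y$ by
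\[
Y^\circ=\langle Mv,g\rangle+\sum_{q\in\Lambda}v_qZ_q+\beta W+\sigma\zeta
\]
changes the joint law of one sample by at most $2^{-4r^2}$ in total variation.
\end{lemma}

All variables other than $Y$ can be sampled without the key. When $\Lambda=\emptyset$, sampling $Y^\circ$ needs only $\mu=Mv$, which consists of values of $f$.

\section{Theoretical Results}
\subsection{Assumptions}
Each assumption concerns an oracle with a uniformly random key $s\in[2^r]^{2r}$ of distinct indices. On each call the oracle draws a fresh uniform $a\in\{0,1\}^{2^r}$ and returns $a$ together with a label. The \emph{null oracle} returns independent fair bits as labels. We call an oracle \emph{$\delta$-secure} if every randomized algorithm with running time $2^{\delta r^2}$ distinguishes it from the null oracle with advantage at most $1/10$, for all large $r$. Exhaustive search over keys takes time about $2^{2r^2}$. Define
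\[
F_s(a)=a_{s_1}\oplus\dots\oplus a_{s_r}\oplus\mathbf 1\{a_{s_{r+1}}+\dots+a_{s_{2r}}>r/2\}.
\]

\begin{assumption}[XOR--majority]\label{as:xm}
For some $\delta>0$, the oracle with label $F_s(a)$ is $\delta$-secure.
\end{assumption}
Blum, Furst, Kearns and Lipton \cite{bfkl} proposed this function in 1993 as hard to learn in polynomial time. Assumption~\ref{as:xm} is the quantitative form of their conjecture that agrees with the best attacks we know of. See \cite{al} for the resistance of this predicate to linear and algebraic attacks.

\begin{assumption}[XOR--majority with shifts]\label{as:shift}
For some $\delta>0$, the following oracle is $\delta$-secure. Before each call, the algorithm chooses a set $B\subseteq[2r]$ with $|B|\le\delta r$ and writes down the table of a function $\phi:[2^r]^B\to\{0,1\}$. The label is $F_s(a)\oplus\phi(s_B)$.
\end{assumption}
This is a restricted form of key-dependent message security \cite{brs}. It implies Assumption~\ref{as:xm}, and we do not know whether the converse holds. We introduce it here and use it only in Theorem~\ref{thm:exact}. Appendix~\ref{app:sq} shows that both assumptions hold unconditionally against statistical query algorithms.

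\begin{assumption}[Sparse parity with noise]\label{as:lpn}
For some $\delta>0$, the oracle whose label is $a_{s_1}\oplus\dots\oplus a_{s_{2r}}$, flipped independently with probability $1/10$, is $\delta$-secure.
\end{assumption}
This is the standard conjecture that noisy $k$-sparse parities on $L$ bits require time $L^{\Omega(k)}$, for $k=2\log_2L$. Known algorithms improve only the constant in the exponent \cite{valiant}.

\subsection{Main Theorems}
Complete proofs are in the appendices. We first record that the three problems are statistically easy. The argument is a variant of the exhaustive search in \cite{misra,kkmm}.

\begin{theorem}\label{thm:upper}
There are a universal constant $c_0$ and estimators, computable in time $N^{O(d)}$, that succeed with probability $1-O(1/N)$ for

(i) strong edge recovery, from one task with $n\ge c_0d\log N$;

(ii) exact recovery, from $\lceil4d^2\log N\rceil$ tasks with $n\ge c_0d\log N$;

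(iii) novel task prediction, from the novel task alone with $n\ge c_0d\log^5N$.
\end{theorem}

The lower bounds all have the following form.

\begin{definition}\label{def:hard}
A problem is \emph{hard for any number of tasks} if, for every $C\ge1$, there are $c>0$ and a sequence $(N_t,d_t)$ with $d_t\to\infty$ and $\log N_t=\Theta(\log^2d_t)$ such that the following holds. Every learner with running time $N^C$ and $n=\lceil d^{1+c}\rceil$ samples per task fails to solve the problem at $(N,d)=(N_t,d_t)$, for all large $t$.
\end{definition}
Along such a sequence, $d^c$ exceeds every power of $\log N$. A problem that is hard in this sense therefore has no polynomial-time learner with $d\cdot\mathrm{polylog}(N)$ samples per task.

\subsubsection{SUPPORT UNION RECOVERY}
\begin{theorem}\label{thm:strong}
Under Assumption~\ref{as:xm}, strong edge recovery is hard for any number of tasks.
\end{theorem}
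\begin{proof}[Proof sketch for Theorem~\ref{thm:strong}]
In the network \eqref{eq:net}, the pair $\{Y,W\}$ has partial correlation $1/\sqrt2$ if $\beta=1$ and is not an edge if $\beta=0$. A learner therefore reveals $\beta$. The oracle's labels suffice to simulate the tasks. If the labels are random, then $\mu$ is uniform on a very large box, and $\langle\mu,g\rangle$ hides the term $\beta W$ in all $n$ samples at once. So the learner distinguishes the two oracles.
\end{proof}

In these instances the other edges at $Y$ are very weak. The next theorem shows that the hardness does not come from undetectable edges.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{as:shift}, exact recovery is hard for any number of tasks.
\end{theorem}
\begin{proof}[Proof sketch for Theorem~\ref{thm:exact}]
A task marks two slots and gives their columns noise of variance one. This makes the corresponding hidden edges strong. The noise of the two selected columns now enters $Y$. It depends on at most $2t$ indices of the key, so the shifts allow us to simulate it. The neighbors of $Y$ reveal the key.
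\end{proof}

\subsubsection{PREDICTION IN THE NOVEL TASK}
Theorems~\ref{thm:strong} and~\ref{thm:exact} rule out the first step of the method in \cite{zzh} when its conditions are dropped. A learner might instead transfer something other than a support. The next theorem covers every such strategy.

\begin{theorem}\label{thm:novel}
Under Assumption~\ref{as:lpn}, novel task prediction is hard for any number of tasks.
\end{theorem}
\begin{proof}[Proof sketch for Theorem~\ref{thm:novel}]
We convert the label noise into Gaussian noise, which becomes part of the noise of $Y$. It therefore needs no repair columns. In the novel task we withhold one label. A good predictor of $Y$ predicts the withheld label, which is impossible under the null oracle.
\end{proof}

\subsection{Computational Complexity}
If $n\ge c_0N$, the estimator of Theorem~\ref{thm:upper}(i) can drop its sparsity constraint and runs in polynomial time. Identical tasks can be concatenated, so for them $O(N)$ samples in total always suffice for efficient strong edge recovery. Heterogeneity removes this ceiling. The table summarizes strong edge recovery with $d\log^2N$ samples per task.

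\begin{center}
\begin{tabular}{lcc}
\toprule
Number of tasks needed & Exhaustive search & Polynomial time\\
\midrule
Identical tasks & $1$ & $O(N)$\\
Tasks with a common graph & $1$ & no polynomial in $N$ suffices\\
\bottomrule
\end{tabular}
\end{center}

All coefficients and variances in our instances are at most $2^{O(r^2)}$, and all noise variances are at least $2^{-O(r^2)}$. The condition numbers are therefore polynomial in $N$, with an exponent that grows with $C$. So the lower bounds also apply to algorithms whose running time is polynomial in $N$ and the logarithm of the condition number.

\section{Conclusion}
Under the stated assumptions, a shared sparse graph is not enough for efficient meta learning of precision matrices. One task can determine the answer while polynomially many tasks do not allow it to be computed. Efficient methods with a near-optimal sample size per task need further structure, such as the conditions in \cite{zzh}.

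Two questions remain open. Our exponent $c$ tends to zero as the allowed running time grows, and we do not know whether $d^2$, or any fixed power of $d$, samples per task make polynomially many tasks sufficient. We also do not know how to prove Theorem~\ref{thm:exact} without key-dependent shifts.

\appendix

\section{Preliminaries for the Proofs}\label{app:pre}
We use two standard facts. First,
\begin{equation}\label{eq:tv}
\TV\big(\cN(x,\sigma^2I),\cN(x',\sigma^2I)\big)\le\|x-x'\|/\sigma .
\end{equation}
Second \cite[Theorem II.13]{ds}, let $k\le n$. With probability at least $1-2e^{-z^2/2}$, all singular values of an $n\times k$ standard Gaussian matrix lie in $[\sqrt n-\sqrt k-z,\ \sqrt n+\sqrt k+z]$.

\paragraph{Parameters of the reductions.} In Theorems~\ref{thm:strong}--\ref{thm:novel}, let $\delta$ be the constant of the relevant assumption. We may assume $\delta\le1$. Given $C$, put $m=\lceil(C+4)/\delta\rceil$ and define $c,d,n,N$ by \eqref{eq:par}. By \eqref{eq:size}, $\log N=\Theta(\log^2d)$, and for large $t$,
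\begin{equation}\label{eq:budget}
2N^{C+3}\le2^{\delta r^2}\le2^{r^2},\qquad 2t\le\delta r .
\end{equation}
We suppose that some learner with running time $N^C$ solves the problem for infinitely many $t$, and we build a distinguisher. It stops the learner after $N^C$ steps, so at most $N^C$ tasks are requested. Each task is simulated in time at most $N^3$, so the distinguisher runs in time $2^{\delta r^2}$.

Call an error \emph{negligible} if it is $O(n^{3/2}2^{-2r^2})$ per task. By \eqref{eq:budget}, negligible errors sum to $o(1)$ over all tasks. The failure probability in Lemma~\ref{lem:identity} is negligible because $D\ge(2m)^t$. The error in Lemma~\ref{lem:net}(ii), summed over $n$ samples, is also negligible.

\paragraph{Notation for one task.} Let $\bG\in\R^{n\times n}$ be the matrix whose rows are the $n$ samples of $g$. Let $\mathbf Y,\mathbf W,\mathbf Z_q\in\R^n$ collect the samples of $Y,W,Z_q$. Unless stated otherwise, $\eta=2^{-20r^2}$.

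\section{Proof of Lemma~\ref{lem:poly}}
If no group flags $x$, each of the two sums lies within $m\cdot t/(4m)=t/4$ of $r/2$. This interval contains a set $I$ of at most $t/2+1$ integers. Let $(\ell_k)_{k\in I}$ be the Lagrange basis for $I$. Write $f(k,k')$ for the value of $f$ when the two sums are $k$ and $k'$, and put
\[
p(x)=\sum_{k,k'\in I}f(k,k')\,\ell_k(x_1+\dots+x_r)\,\ell_{k'}(x_{r+1}+\dots+x_{2r}).
\]
This polynomial has degree at most $t$ and equals $f$ on unflagged inputs. Make it multilinear using $x_j^2=x_j$.

On $[0,r]$ we have $|\ell_k|\le r^{t/2}$, so $|p(x)|\le(t+1)^2r^t$ on the cube. By M\"obius inversion, $p_B$ is a signed sum of at most $2^t$ such values. Both bounds are below $2^{r^2-1}$ for large $t$. Finally, Hoeffding's inequality bounds the probability of a flag by $2\exp(-2(t/4m)^2/t)=2e^{-t/(8m^2)}$. \qed

\section{Proof of Lemma~\ref{lem:identity}}
Set $v=1$ on the selected columns of the monomial slots and the marked slots. Marked repair slots have zero columns, so these entries contribute the vector
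\[
\tilde\mu_i=\sum_l2^lp(a^{i,l}_s).
\]
For each group $H$, consider the list belonging to the true value $u=s_H$. By Lemma~\ref{lem:poly}, $\tilde\mu_i=\mu_i$ for every row $i$ that is on none of these $2m$ lists.

Suppose every list has at most $D$ rows. Each group has at least $D$ unmarked repair slots. So for each listed row $i$, the $i$th unit vector is a column in $J(s)$ of an unmarked repair slot. Give the first such column the coefficient $\mu_i-\tilde\mu_i$, and set all remaining entries of $v$ to zero. Then $Mv=\mu$. If some list is longer, set $v=0$ on all unmarked repair slots. In both cases the entries of $M$ and $v$ are at most $2^b(1+2^{r^2-1})\le2^{7r^2}$ in absolute value.

It remains to bound the length of a list. The indices in $s$ are distinct, so the strings $a^{i,l}_s$ are independent and uniform. The length is therefore binomial, with mean
\[
\lambda\le2nb\,e^{-t/(8m^2)}.
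\]
Since $d\le7m(2em)^t$, our choice of $c$ gives $d^c=O(e^{t/(9m^2)})$. Hence
\[
\lambda=O\big(Dr^2e^{-t/(72m^2)}\big)=o(D).
\]
The length exceeds $D$ with probability at most $(e\lambda/D)^D\le2^{-D}$. A union bound over the groups finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:net}}
(i) Solve each equation in \eqref{eq:net} for its $\zeta$. The system is triangular with nonzero diagonal. So the precision matrix is positive definite, and its quadratic form is the sum of the squares of the resulting linear forms. An off-diagonal entry can be nonzero only if the two variables occur in a common equation. This gives the support.

In $\Gamma$, the neighbors of $G_{i,q}$ are among $G_{i,q\pm1}$, $T_{i,q}$ and $T_{i-1,q}$. The neighbors of $T_{i,q}$ are among $T_{i\pm1,q}$, $G_{i,q}$ and $G_{i+1,q}$. In particular $T_{n,q}$ has two neighbors in $\Gamma$. The clique has $|\cE|+2$ vertices, so the degree is at most $|\cE|+3=d$.

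(ii) Let $M_q$ be the $q$th column of $M$. Unrolling the equations gives
\[
T_{n,q}=\langle M_q,g\rangle+\mathbf 1\{q\in\Lambda\}Z_q+\eta E_q .
\]
Here $E_q$ is a centered Gaussian with variance at most $n(Q2^{14r^2}+1)\le N2^{14r^2}$. Thus $Y-Y^\circ=\eta\sum_qv_qE_q$. Condition on all variables except $Y$ and apply \eqref{eq:tv}. The distance is at most
\[
\eta\sum_q|v_q|\,\E|E_q|\le\eta N^{3/2}2^{14r^2}\le2^{-4r^2},
\]
because $N\le2^{r^2}$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
Fix a task with covariance $\Sigma=\Omega^{-1}$ and sample covariance $\hat\Sigma$. Let $k=\min(2d+2,N)$ and $0<\epsilon\le1/3$. Apply the singular value bound to each set of $k$ coordinates after whitening, with $z^2=2(k+5)\log N$. If $n\ge c_1\epsilon^{-2}d\log N$ for a universal $c_1$, then with probability at least $1-2N^{-5}$,
\begin{equation}\label{eq:rip}
|w^\top\hat\Sigma w-w^\top\Sigma w|\le\epsilon\,w^\top\Sigma w\quad\text{for all $w$ with at most $k$ nonzero entries.}
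\end{equation}

Fix $I=\{i,j\}$ and let $V=(\Omega_{II})^{-1}$. Then $\rho_{ij}=V_{12}/\sqrt{V_{11}V_{22}}$. For $x\in\R^2$, define
\[
h(x)=\min\{w^\top\hat\Sigma w:\ w_I=x,\ w\text{ has at most $2d$ other nonzero entries}\}.
\]
Among all $w$ with $w_I=x$, the form $w^\top\Sigma w$ is minimized by $w=\Omega_{\cdot,I}Vx$, where it equals $x^\top Vx$. This vector has at most $2d$ other nonzero entries. So \eqref{eq:rip} gives
\[
|h(x)-x^\top Vx|\le\epsilon\,x^\top Vx .
\]
Put $h_1=h(1,0)$, $h_2=h(0,1)$ and $x_\pm=(h_1^{-1/2},\pm h_2^{-1/2})$. Our estimate is $\hat\rho_{ij}=(h(x_+)-h(x_-))/4$. We have
\[
x_+^\top Vx_+-x_-^\top Vx_-=\frac{4V_{12}}{\sqrt{h_1h_2}},\qquad x_+^\top Vx_++x_-^\top Vx_-\le\frac4{1-\epsilon}.
\]
Hence $\hat\rho_{ij}$ is within $\epsilon/(1-\epsilon)$ of $V_{12}/\sqrt{h_1h_2}$, which is within $\epsilon/(1-\epsilon)$ of $\rho_{ij}$.

(i) Take $\epsilon=1/30$ and output the pairs with $|\hat\rho_{ij}|\ge1/6$. Every estimate has error below $1/6$. So the output contains all pairs with $|\rho_{ij}|\ge1/3$ and no pair with $\rho_{ij}=0$.

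(ii) Output the union of these sets over $K=\lceil4d^2\log N\rceil$ tasks. A given edge has $|\rho_{ij}|<1/3$ in all of them with probability at most $(1-d^{-2})^K\le N^{-4}$. Take a union bound over the edges, and over the tasks for \eqref{eq:rip}.

(iii) Take $\epsilon=(\log N)^{-2}/3$. Let $\hat\theta$ minimize the empirical squared error among $d$-sparse vectors. The true regression vector is $d$-sparse and has risk $1/\Omega_{jj}$. By \eqref{eq:rip}, the risk of $\hat\theta$ is at most $\frac{1+\epsilon}{1-\epsilon}/\Omega_{jj}\le(1+3\epsilon)/\Omega_{jj}$. \qed

\section{Proof of Theorem~\ref{thm:strong}}
In this section and the next, we take $b=6r^2$, $\gamma=2^{-2r^2}$ and $\sigma=1$, and we choose $f$ so that $f(a_s)=F_s(a)$. For $x\in\R^n$, let $\mathrm{rd}(x)$ be the coordinatewise floor of $x$ if all $|x_i|\le2^{4r^2}$, and zero otherwise. It can be computed by binary search. The following lemma moves a Gaussian term of $\mathbf Y$ into the integer vector $\mu$.

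\begin{lemma}\label{lem:round}
Let $\bG$, $\Delta$ and $\mu$ be independent. Suppose $\bG$ has independent $\cN(0,\gamma^2)$ entries, $\Delta\sim\cN(0,\alpha^2I_n)$ with $\alpha\le2$, and $\mu$ is uniform on $\{0,\dots,2^b-1\}^n$. Put
\[
z=\big(\mu+\mathrm{rd}(\bG^{-1}\Delta)\big)\bmod2^b .
\]
Let $U$ be any random element, and let $\xi\sim\cN(0,I_n)$ be independent of $(U,\bG,\Delta,\mu)$. Then
\[
\TV\big((U,\bG\mu+\Delta+\xi),\ (U,\bG z+\xi)\big)\le4n^{3/2}2^{-2r^2}.
\]
\end{lemma}
\begin{proof}
Let $\bG_i$ be the $i$th column of $\bG$, and let $\nu$ be a unit normal to the other columns. Then $(\bG^{-1}\Delta)_i=\langle\nu,\Delta\rangle/\langle\nu,\bG_i\rangle$, which is $\alpha/\gamma$ times a standard Cauchy variable. So some coordinate exceeds $2^{4r^2}$ in absolute value with probability at most $2n2^{-2r^2}$.

The vector $\mu$ is uniform and independent of $\mathrm{rd}(\bG^{-1}\Delta)$. So the reduction modulo $2^b$ changes some coordinate with probability at most $n2^{4r^2-b}=n2^{-2r^2}$.

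Outside these two events, $\bG\mu+\Delta-\bG z=\bG\omega$ for some $\omega\in[0,1)^n$. This vector has norm at most $\sqrt n\|\bG\|_F$, whose mean is at most $\gamma n^{3/2}$. Condition on everything except $\xi$ and apply \eqref{eq:tv}.
\end{proof}

\subsection{The task distributions}
For a key $s$ and $\beta\in\{0,1\}$, define $P_{s,\beta}$ as follows. Draw uniform inputs and mark no slot. Form $M$ and $v$ by Lemma~\ref{lem:identity}, and take the precision matrix of \eqref{eq:net} with $\Lambda=\emptyset$. By Lemma~\ref{lem:net}(i), $P_{s,\beta}\in\mathcal P(N,d)$.

In every task,
\[
\Omega_{YY}=1,\qquad\Omega_{WW}=1+\beta^2,\qquad\Omega_{YW}=-\beta .
\]
So $\rho_{YW}=1/\sqrt2$ in every task if $\beta=1$, and $\{Y,W\}\notin S(P_{s,0})$. A correct output contains $\{Y,W\}$ exactly when $\beta=1$.

\subsection{The distinguisher}
Choose $\beta$ uniformly and run the learner. When it requests a task, call the oracle $nb$ times to obtain inputs $a^{i,l}$ and labels $y^{i,l}$. Form $M$, and put $\mu_i=\sum_l2^ly^{i,l}$. Draw $n$ samples of all variables except $Y$ from \eqref{eq:net}, and set
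\[
\mathbf Y=\bG\mu+\beta\mathbf W+\xi,\qquad\xi\sim\cN(0,I_n).
\]
Accept if the indicator of $\{Y,W\}\in\hat S$ equals $\beta$.

\subsection{Analysis}
Suppose the oracle is real, with key $s$. By Lemma~\ref{lem:identity}, $\mu=Mv$ except with negligible probability, and then $\mathbf Y$ consists of samples of $Y^\circ$. By Lemma~\ref{lem:net}(ii), each simulated task is a task of $P_{s,\beta}$ up to negligible error. The tasks are independent given $s$ and $\beta$. So we accept with probability at least $2/3-o(1)$.

Suppose the oracle is null. Then $\mu$ is uniform and independent of the samples $U$ of all variables except $Y$. Apply Lemma~\ref{lem:round} with $\Delta=\mathbf W$. The vector $z$ is again uniform and independent of $U$, so $(U,\bG z+\xi)$ has exactly the law of a simulated task with $\beta=0$. The tasks simulated with $\beta=1$ and $\beta=0$ thus differ negligibly. We accept with probability at most $1/2+o(1)$.

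The advantage is at least $1/6-o(1)$, which contradicts Assumption~\ref{as:xm}. \qed

\section{Proof of Theorem~\ref{thm:exact}}
\subsection{The task distribution}
Throughout, $\beta=0$. For a key $s$, let $P_s$ be the equal mixture of two kinds of task.

A \emph{public task} is \eqref{eq:net} with all entries of $M$ equal to $1$, $v=0$, $\Lambda=\emptyset$ and $\gamma=\eta=\sigma=1$. Each edge of $\Gamma$ occurs in exactly one equation, each variable occurs in at most three, and all coefficients are $\pm1$. So every edge of $\Gamma$ has $|\rho|\ge1/3$.

A \emph{marked task} marks a uniformly random pair of slots $\{e,e'\}$ and draws uniform inputs. It is \eqref{eq:net} with $M$ and $v$ from Lemma~\ref{lem:identity}, where $\Lambda$ is the set of \emph{all} columns of $e$ and $e'$. Let $q,q'$ be the columns of these slots in $J(s)$. Then $v_q=v_{q'}=1$. The variable $T_{n,q}$ occurs only in its own equation and in that of $Y$, both of which have unit noise, and likewise for $T_{n,q'}$. The principal submatrix of the precision matrix on $(Y,T_{n,q},T_{n,q'})$ is therefore
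\[
\begin{pmatrix}1&-1&-1\\-1&2&1\\-1&1&2\end{pmatrix}.
\]
All three pairs have $|\rho|\ge1/2$.

Together with Lemma~\ref{lem:net}(i), this shows that $S(P_s)$ is exactly the union of $\Gamma$ and the clique on $\{Y\}\cup\{T_{n,q}:q\in J(s)\}$. Each edge has $|\rho|\ge1/3$ with probability at least $1/\big(2\binom{|\cE|}2\big)\ge d^{-2}$. So $P_s$ lies in $\mathcal P(N,d)$ and satisfies the promise.

\subsection{Simulating a task}
Public tasks do not involve the key. For a marked task, choose $\{e,e'\}$ and put $B=B_e\cup B_{e'}$. Then $|B|\le2t\le\delta r$. Draw $\bG$ and all $\mathbf Z_q$ with $q\in\Lambda$. For each $u\in[L]^B$, compute
\[
\Delta(u)=\mathbf Z_{(e,u_{B_e})}+\mathbf Z_{(e',u_{B_{e'}})},\qquad w(u)=\mathrm{rd}\big(\bG^{-1}\Delta(u)\big)\bmod2^b .
\]
There are at most $L^{2t}\le Q^2$ values of $u$.

We now obtain $z=(\mu+w(s_B))\bmod2^b$ from the oracle, one bit at a time. Here $\mu$ is given by \eqref{eq:identity} for the inputs that the oracle returns. Suppose bits $0,\dots,l-1$ of $z_i$ are known. In the sum $\mu_i+w_i(s_B)$, the carry into position $l$ is $1$ exactly when $z_i\bmod2^l<w_i(s_B)\bmod2^l$. We therefore call the oracle with
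\[
\phi(u)=\big(\text{bit $l$ of }w_i(u)\big)\oplus\mathbf 1\{z_i\bmod2^l<w_i(u)\bmod2^l\}.
\]
It returns a fresh input $a^{i,l}$ and the label $F_s(a^{i,l})\oplus\phi(s_B)$, which is bit $l$ of $z_i$.

Finally, form $M$ from the inputs. Complete the samples of all variables except $Y$, using the values of $\bG$ and $\mathbf Z_q$ already drawn. Set $\mathbf Y=\bG z+\xi$ with $\xi\sim\cN(0,I_n)$.

\subsection{The distinguisher and its analysis}
Run the learner on the simulated tasks. Read a candidate key $\hat s$ from the neighbors of $Y$ in the monomial slots with scopes $\{1\},\dots,\{2r\}$, and reject if these do not specify a key. Make ten more calls with $\phi=0$. Accept if all ten labels agree with $F_{\hat s}$. Under the null oracle, we accept with probability at most $2^{-10}$.

Suppose the oracle is real, with key $s$. The inputs are uniform and independent of $\bG$ and the $\mathbf Z_q$. Because of its XOR part, $F_s$ maps a uniform input to a fair bit. So $\mu$ is uniform and independent of $\bG$ and of $\Delta(s_B)\sim\cN(0,2I_n)$.

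Apply Lemma~\ref{lem:round}, with $U$ consisting of the samples of all variables except $Y$. At negligible cost we may replace $\mathbf Y$ by $\bG\mu+\Delta(s_B)+\xi$. When $Mv=\mu$, this vector consists of samples of $Y^\circ$, because $v$ is supported on $J(s)$. By Lemmas~\ref{lem:identity} and~\ref{lem:net}(ii), each simulated task is a task of $P_s$ up to negligible error. So $\hat s=s$ with probability at least $2/3-o(1)$, and then we accept. This contradicts Assumption~\ref{as:shift}. \qed

\section{Proof of Theorem~\ref{thm:novel}}
\subsection{The task distribution}
Put $\tau=1/(3r)$, $f(x)=\tau(-1)^{x_1+\dots+x_{2r}}$ and $b=1$. Then $\mu=\tau\chi$, where $\chi_i\in\{\pm1\}$ is the parity of the $i$th input on the key. Define $P_s$ by drawing uniform inputs, marking no slot, and using \eqref{eq:net} with $\Lambda=\emptyset$, $\beta=0$, $\gamma=1$ and $\sigma=3\sqrt n$. Then $P_s\in\mathcal P(N,d)$. The variable to be predicted is $Y$, and $1/\Omega_{YY}=9n$.

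\subsection{Simulating a task}
Call the oracle $n$ times and write the labels as signs $y_i$. Under the real oracle, $\E[y_i\mid\chi_i]=0.8\chi_i$. Independently for each $i$, draw $R_i$ as the absolute value of a $\cN(\tau,1)$ variable. Then draw a sign $\varepsilon_i$ with
\[
\E[\varepsilon_i\mid R_i]=\min\{1,\tanh(\tau R_i)/0.8\},
\]
and put $\hat\mu_i=y_i\varepsilon_iR_i$.

Since $\tanh1<0.8$, the sign of $\hat\mu_i$ has conditional mean $\chi_i\tanh(\tau R_i)$ whenever $R_i\le3r$. This is also the conditional mean of the sign of a $\cN(\tau\chi_i,1)$ variable given that its absolute value is $R_i$. Moreover $\PP(R_i>3r)\le2e^{-(3r-1)^2/2}$. So, given the inputs, $\hat\mu\sim\cN(\tau\chi,I_n)$ up to negligible error.

Form $M$ and draw all variables except $Y$. The event $\|\bG\|>3\sqrt n$ has negligible probability, at most $2e^{-n/2}$; on it, set $\mathbf Y=0$. Otherwise set
\[
\mathbf Y=\bG\hat\mu+\xi',\qquad\xi'\sim\cN(0,\,9nI_n-\bG\bG^\top).
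\]
Given the inputs and the other variables, $\mathbf Y\sim\cN(\tau\bG\chi,9nI_n)$ up to negligible error. By Lemmas~\ref{lem:identity} and~\ref{lem:net}(ii), we have simulated a task of $P_s$, jointly with its inputs, up to negligible error.

\subsection{The distinguisher}
Simulate the auxiliary tasks in this way. For the novel task, choose a uniform $i^*\in[n]$ and replace $\hat\mu_{i^*}$ by a fresh $\cN(0,1)$ variable. The label $y_{i^*}$ is then not used.

Let $\hat\theta$ be the learner's output, and let $X$ be the vector of all variables except $Y$ in the novel task. The law of $X$ is determined by $M$, so we can compute
\[
\pi=\mathrm{Cov}\big(g,\langle\hat\theta,X\rangle\big)\in\R^n .
\]
Accept if $\mathrm{sign}(\pi_{i^*})=y_{i^*}$, with the convention $\mathrm{sign}(0)=1$. Under the null oracle, we accept with probability exactly $1/2$.

\subsection{Analysis}
Suppose the oracle is real. The replacement moves the conditional mean of $\mathbf Y$ by $\tau$ times one column of $\bG$, up to sign. By \eqref{eq:tv}, this costs at most $\tau=o(1)$ in total variation. Up to a total error of $o(1)$, the learner therefore sees true tasks of $P_s$, and $i^*$ is independent of these tasks and their inputs.

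Let $\theta$ be the true regression vector in the novel task, so that $\langle\theta,X\rangle=\sum_qv_qT_{n,q}$. Except with negligible probability,
\[
\mathrm{Cov}(g,\langle\theta,X\rangle)=Mv=\tau\chi .
\]
The coordinates of $g$ are independent with variance one. If the learner succeeds, Bessel's inequality gives
\[
\|\pi-\tau\chi\|^2\le\E\langle\hat\theta-\theta,X\rangle^2\le9n(\log N)^{-2}.
\]
Each index with $\mathrm{sign}(\pi_i)\ne\chi_i$ contributes at least $\tau^2$ to the left side. There are thus at most $81r^2n(\log N)^{-2}$ such indices, which is $o(n)$ by \eqref{eq:size}. Hence $\mathrm{sign}(\pi_{i^*})=\chi_{i^*}$ with probability at least $2/3-o(1)$.

The noise in $y_{i^*}$ is independent of this event. So we accept with probability at least
\[
0.1+0.8\cdot\tfrac23-o(1)>0.63
\]
for large $t$. This contradicts Assumption~\ref{as:lpn}. \qed

\section{Statistical Query Evidence for Assumptions~\ref{as:xm} and~\ref{as:shift}}\label{app:sq}
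We use the standard argument of \cite{bfjkmr}. A statistical query specifies a shift $\phi$ and a function $\psi(a,y)=\psi_0(a)+(-1)^y\psi_1(a)$ with values in $[-1,1]$. It receives the expectation of $\psi$ up to a tolerance.

Let $\tilde F_s=(-1)^{F_s}$, and take inner products under the uniform distribution. If one of $s'_1,\dots,s'_r$ does not occur in $s$, then flipping that input bit shows $\langle\tilde F_s,\tilde F_{s'}\rangle=0$. For each $s$, the inner product is therefore nonzero for at most a fraction $(2r/L)^r$ of the keys $s'$. The largest eigenvalue of the Gram matrix is at most its largest absolute row sum, so
\[
\E_s\langle\psi_1,\tilde F_s\rangle^2\le(2r/L)^r .
\]
The expectations of $\psi$ under the real and null oracles differ by $\pm\langle\psi_1,\tilde F_s\rangle$. The shift affects only the sign.

Answer every query with its null value. By Markov's inequality and a union bound, these answers are valid for $2^{r^2/4}$ adaptive queries of tolerance $2^{-r^2/4}$, except for a fraction $(2r)^r2^{-r^2/4}=o(1)$ of the keys. So no such algorithm distinguishes the oracles with constant advantage.

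\end{document}
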